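\documentclass[11pt,reqno]{amsart}
\allowdisplaybreaks
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P_\tau}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title[Sharp ergodic rates of the conventional Langevin splitting]{Sharp ergodic rates of the conventional splitting for stochastic Langevin equation with superquadratic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how fast the conventional splitting of the stochastic Langevin equation, which alternates the Hamiltonian flow and the Ornstein--Uhlenbeck flow with step-size $\tau$, approaches the Gibbs measure. For every polynomial potential of degree $2m\ge4$ with positive leading part, we prove exponential decay of the error, uniformly in $\tau$, down to the level $\exp(-c\tau^{-2m/(m-1)})$. If the potential is one-dimensional, or homogeneous in any dimension, we prove that the error after $n$ steps is at most $C\exp(-c(\tau^2n)^{m/(m+1)})$. Neither convexity nor any stability of the Hamiltonian flow is required. Consequently, time averages approximate the ergodic limit with no discretization bias and with a mean square error of order $1/t$, uniformly in $\tau$. Both exponents are shown to be optimal in one dimension and for every homogeneous potential with positive definite Hessian. The central tool is a commutator estimate based on the scaling symmetry of the flow.
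\end{abstract}
\keywords{Stochastic Langevin equation $\cdot$ Splitting method $\cdot$ Subgeometric ergodicity $\cdot$ Hypocoercivity $\cdot$ Hamiltonian Monte Carlo}
\maketitle

\section{Introduction}

In this paper, we determine the long-time behavior of the most common splitting of the stochastic Langevin equation in $\R^{2d}$,
\begin{equation}\label{SLE}
\left\{\begin{aligned}
dP(t)&=-\upsilon P(t)dt-\nabla U(Q(t))dt+\sigma dW_t,\\
dQ(t)&=P(t)dt.
\end{aligned}\right.
\end{equation}
Here $\upsilon,\sigma>0$, and $W$ is a standard Wiener process in $\R^d$. Our standing assumption is that $U\ge0$ is a polynomial of degree $2m$, $m\ge2$, whose part of top degree is positive on $\R^d\setminus\{0\}$. The energy and the Gibbs measure are
\[
H(p,q)=\tfrac12|p|^2+U(q),\qquad \pi(dp,dq)\propto e^{-\frac{2\upsilon}{\sigma^2}H(p,q)}dpdq .
\]

\subsection{Ergodicity and Lyapunov structure}
The law of the solution of \eqref{SLE} converges to $\pi$ exponentially fast \cite{MSH,Talay}. For a discretization $\{Z_n\}_{n\in\mathbb N}$, such convergence is usually derived from a minorization condition and a Lyapunov structure
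\begin{equation}\label{Lyap}
\mathbb E[\mathcal V(Z_{n+1})\,|\,Z_n=z]\le\alpha\mathcal V(z)+\beta,\qquad z\in\R^{2d},
\end{equation}
where $\alpha\in(0,1)$, $\beta>0$, and $\mathcal V:\R^{2d}\to[0,\infty)$ tends to infinity at infinity.

The conventional splitting solves in turn the Hamiltonian system with energy $H$ and the Ornstein--Uhlenbeck equation for the momentum, each over a time $\tau$. Both steps preserve $\pi$, so there is no bias in the invariant measure. Chen, Dang, Hong, and Zhang \cite{CDHZ} pointed out that the second step does not dissipate potential energy, so that \eqref{Lyap} fails for $\mathcal V=H$. They therefore transferred half of the friction to the position. This restores \eqref{Lyap}, and the invariant measure becomes an $O(\tau)$ approximation of $\pi$. Their observation leaves open what the conventional splitting actually does. Does it converge to $\pi$, at what rate, and is the convergence uniform in $\tau$?

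\subsection{Existing works, motivation, and plan}
For globally Lipschitz $\nabla U$, Bou-Rabee and Owhadi \cite{BO} proved geometric ergodicity of variational integrators built on this splitting. The splitting is also the ideal Hamiltonian Monte Carlo method with partial momentum refreshment. Convergence rates for ideal Hamiltonian Monte Carlo are known when $\nabla^2U$ is bounded and $\tau^2\|\nabla^2U\|_\infty$ is small; see e.g.\ \cite{BEZ,Mon}. For superquadratic $U$, geometric ergodicity has been obtained by changing the method. One can randomize the step \cite{BS}, let it depend on the state \cite{LBBG}, redistribute the dissipation \cite{CDHZ}, or modify the potential far from the origin \cite{CCHT}; see also \cite{DLJS} for generalized Langevin equations. We know of no convergence rate in the literature for the unmodified splitting with a superquadratic potential.

The difficulty is that no step-size is small at high energy. An oscillation of amplitude $R$ has period of order $R^{1-m}$, so one step can contain arbitrarily many oscillations. For $d\ge2$ these may be chaotic, and derivatives of the one-step map are then exponentially large in the number of oscillations. Moreover, $\tau$ may be a multiple of the period of an orbit that starts from rest, in which case the friction finds no momentum to act on. For quadratic potentials this resonance is classical and affects only exceptional step-sizes \cite{Mac,BS}.

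To describe our results, take the model $U(q)=q^4/4$ of \cite{CDHZ} and write $t=n\tau$.
\begin{itemize}
\item[(i)] Up to $t=\tau^{-4}$, the distance to equilibrium is at most $Ce^{-ct}$, uniformly in $\tau$.
\item[(ii)] For $\tau^{-4}\le t\le\tau^{-6}$, it lies on a plateau of height $\exp(-\Theta(\tau^{-4}))$.
\item[(iii)] For fixed $\tau$ and $t\to\infty$, it equals $\exp(-\Theta(t^{2/3}))$.
\end{itemize}
For degree $2m$, the exponents $4$, $6$, and $\frac23$ become $\frac{2m}{m-1}$, $\frac{2(m+1)}{m-1}$, and $\frac m{m+1}$. The reason is that resonant orbits exist only for $R\gtrsim\tau^{-1/(m-1)}$, carry Gibbs weight $e^{-\Theta(R^{2m})}$, and retain the chain for a time proportional to $R^2$. Slow relaxation caused by high-energy structures is also known for chains of oscillators \cite{HM}.

The main step is to prove that no orbit, chaotic or not, can retain the chain for longer. We use a vector field $D$ with $[D,X]=X$, where $X$ generates the Hamiltonian flow. It yields a decay of correlations that involves no Lyapunov exponent. Arguments of this type go back to Mourre \cite{Mou}, and have been used for mixing in \cite{Tie,CL}. We combine this decay with time reversal to obtain a weak Poincar\'e inequality in the sense of \cite{RW}. For (i), we use a variant of the auxiliary operator of Dolbeault, Mouhot, and Schmeiser \cite{DMS}. The lower bounds rest on an almost conserved quantity near straight-line orbits, whose variational equations are classical \cite{Yos}, and on Borell's reverse hypercontractivity \cite{Bor}.

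Section \ref{s2} defines the method and states the results. The upper bounds are proved in Section \ref{s3} and the lower bounds in Section \ref{s4}. Four auxiliary lemmas are proved in Appendix \ref{app}. The letters $c,C$ stand for positive constants that depend only on $U,\upsilon,\sigma$, and in particular not on $\tau$ or $n$. The same applies to the constants in $O(\cdot)$ and $\asymp$.

\section{The conventional splitting method}\label{s2}

\subsection{Construction}
After multiplying $p$ and $q$ by a common constant, we may assume $\sigma^2=2\upsilon$, so that $\pi\propto e^{-H}$. Let $\tau\in(0,1]$, $t_n:=n\tau$, and $\rho:=e^{-\upsilon\tau}$. Denote by $\Phi_t=(\bar P_t,\bar Q_t)$ the Hamiltonian flow of $H$. The splitting solution $Z_n=(P_n,Q_n)$ is given by
\begin{equation}\label{chain}
P_{n+1}=\rho\,\bar P_\tau(Z_n)+\sqrt{1-\rho^2}\,\xi_n,\qquad Q_{n+1}=\bar Q_\tau(Z_n),
\end{equation}
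where the $\xi_n$ are independent with the standard Gaussian law $\gamma$ on $\R^d$.

We write $\|\cdot\|$ and $\la\cdot,\cdot\ra$ for the norm and inner product of $L^2(\pi)$. The operators $V_tg:=g\circ\Phi_t$ form a unitary group, commute with multiplication by functions of $H$, and have the generator
\[
X:=p\cdot\nabla_q-\nabla U\cdot\nabla_p .
\]
Put
\[
Sg(p,q):=\int g(\rho p+\sqrt{1-\rho^2}\,\xi,q)\gamma(d\xi),\qquad \Pi g(q):=\int g(\xi,q)\gamma(d\xi),\qquad g^\perp:=g-\Pi g .
\]
Then $S$ is self-adjoint, $0\le S\le1$, $S\Pi=\Pi S=\Pi$, and $\|Sg^\perp\|\le\rho\|g^\perp\|$. The transition operator of \eqref{chain} is $\cP=V_\tau S$. We measure the distance to equilibrium by
\[
\Delta_\tau(n):=\sup_{|g|\le1}\|\cP^ng-\pi(g)\|\le1 .
\]
If $Z_0$ has density $h$ with respect to $\pi$, then $\|h\|\Delta_\tau(n)$ bounds the total variation distance between the law of $Z_n$ and $\pi$.

\subsection{Ergodic rates}
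We use the following two conditions, of which the second implies the first.
\begin{itemize}
\item[(A)] Either $d=1$, or $U$ is homogeneous.
\item[(B)] Either $d=1$, or $U$ is homogeneous and $\nabla^2U(e)$ is positive definite at every point $e$ where $U$ attains its maximum over the unit sphere.
\end{itemize}
Thus (B) covers all one-dimensional multi-well potentials, and all homogeneous potentials whose Hessian is positive definite away from the origin. Set
\[
E_\tau:=\tau^{-\frac{2m}{m-1}} .
\]

\begin{theorem}\label{upper}
For all $\tau\in(0,1]$ and $n\in\mathbb N$,
\begin{equation}\label{up1}
\Delta_\tau(n)\le C\exp\big(-c\min\{t_n,E_\tau\}\big).
\end{equation}
If {\rm(A)} holds, then also
\begin{equation}\label{up2}
\Delta_\tau(n)\le C\exp\big(-c(\tau t_n)^{\frac m{m+1}}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{lower}
If {\rm(B)} holds, then for all $\tau\in(0,1]$ and $n\in\mathbb N$,
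\begin{equation}\label{low}
\Delta_\tau(n)\ge\exp\big(-C(E_\tau+t_n^{\frac m{m+1}})\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
{\rm(i)} Let {\rm(A)} hold. Then $\Delta_\tau(n)\le C\exp(-ct_n^{2m/(3m+1)})$, uniformly in $\tau$. If $Z_0$ has a bounded density $h$ with respect to $\pi$, then for $|g|\le1$ and $N\ge1$,
\[
\mathbb E\Big|\frac1N\sum_{n=0}^{N-1}g(Z_n)-\pi(g)\Big|^2\le\frac{C\|h\|_\infty}{t_N}.
\]

{\rm(ii)} Let {\rm(B)} hold. Then $e^{-CE_\tau}\le\Delta_\tau(n)\le Ce^{-cE_\tau}$ for $E_\tau\le t_n\le E_\tau^{(m+1)/m}$. For every fixed $\tau$,
\begin{equation}\label{sharp}
0<\liminf_{n\to\infty}\frac{-\log\Delta_\tau(n)}{n^{m/(m+1)}}\le\limsup_{n\to\infty}\frac{-\log\Delta_\tau(n)}{n^{m/(m+1)}}<\infty,
\end{equation}
and the Lyapunov structure \eqref{Lyap} fails for every choice of $\mathcal V$.
\end{corollary}

\begin{remark}
Multiplying $q$ and $t$ by a common constant reduces any step-size to one in $(0,1]$. Moreover, the proofs of \eqref{up2} and \eqref{low} use the friction only through $1-\rho^2\ge c\tau$. Hence \eqref{sharp} holds for every $\tau>0$ and $\rho\in[0,1)$. The case $\rho=0$ is ideal Hamiltonian Monte Carlo with an arbitrary integration time.

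The bounds \eqref{up2} and \eqref{low} differ by a factor $\tau$ in the time variable. They determine the height of the plateau and the final exponent, but locate the end of the plateau only up to this factor. We do not know whether it can be removed from \eqref{up2}. Inexact Hamiltonian steps are not treated here.
\end{remark}

\section{Upper bounds on the distance to equilibrium}\label{s3}

In this section, we first collect some elementary estimates, and then prove \eqref{up1} and \eqref{up2} in turn. The letter $f$ always denotes a function of $q$ alone.

\subsection{Dissipation, time reversal, and scaling}
Since $1-\rho^2\ge c\tau$ and $(1-S)^2\le1-S^2$, we have
\begin{equation}\label{diss}
\|g\|^2-\|\cP g\|^2=\la g,(1-S^2)g\ra\ge\max\big\{c\tau\|g^\perp\|^2,\ \|(1-S)g\|^2\big\}.
\end{equation}
Let $\mathcal R$ be the reflection $p\mapsto-p$, acting also on functions. Time reversal gives $V_{-t}f=\mathcal RV_tf$, and therefore
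\begin{equation}\label{rev}
\|V_{2t}f-f\|=\|(1-\mathcal R)V_tf\|\le2\|(V_tf)^\perp\|.
\end{equation}

For $R\ge1$ and $\eta:=1/R$, the substitution
\begin{equation}\label{scale}
q=R\hat q,\qquad p=R^m\hat p,\qquad t=R^{1-m}s
\end{equation}
turns $\Phi_t$ into the flow $(\hat P_s,\hat Q_s)$ of $H_\eta:=R^{-2m}H=\frac12|\hat p|^2+\eta^{2m}U(\hat q/\eta)$. This is a polynomial in $(\hat p,\hat q,\eta)$, and the set $\{H_\eta\le2,\ 0\le\eta\le1\}$ is compact. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
\[
\chi_R:=\chi(R^{-2m}H),\qquad\varepsilon_R:=e^{-R^{2m}/4}.
\]
Since $e^{H/2}$ is $\pi$-integrable, $\|1-\chi_R\|\le C\varepsilon_R$.

The operator $L:=\Delta_q-\nabla U\cdot\nabla_q$ on functions of $q$ is self-adjoint with core $C_c^\infty(\R^d)$; see \cite[Section 3.2]{BGL}. We recall the proof of the following standard estimate in Appendix \ref{app}.

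\begin{lemma}\label{ell}
The operator $L$ has a bounded inverse on functions of mean zero, and for $u$ in its domain,
\[
\|\nabla^2u\|+\|(1+|q|)^{2m-1}\nabla u\|\le C\|Lu\|.
\]
\end{lemma}

As $X(p\cdot\nabla u)=p\cdot\nabla^2u\,p-\nabla U\cdot\nabla u$, it follows that
\begin{equation}\label{Xi}
\Pi X(p\cdot\nabla u)=Lu,\qquad\|X(p\cdot\nabla u)\|\le C\|Lu\|.
\end{equation}

\subsection{Exponential decay below the resonant energies}
The next lemma says that, at energies where $\tau$ is a small fraction of a period, a function that almost returns after time $2\tau$ hardly moves in between.

\begin{lemma}\label{short}
There is $s_0>0$ such that, if $R\ge1$, $j\in\mathbb N_+$, and $(2j+1)\tau\le s_0R^{1-m}$, then for bounded $f$ and $0\le t\le\tau$,
\[
\|V_tf-f\|\le C\big(j^{-\frac12}\|f\|+j^{\frac32}\|V_{2\tau}f-f\|+\varepsilon_R\|f\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal C(t):=\la V_t(\chi_Rf),\chi_Rf\ra=\int\chi_R^2f(q)f(\bar Q_t)d\pi$. By \eqref{scale},
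\[
\partial_p\bar Q_t=t\mathsf J,\qquad\mathsf J:=\int_0^1\partial_{\hat p}\hat P_{rs}\,dr .
\]
The matrix $\mathsf J$ is smooth in $(s,\hat p,\hat q,\eta)$ and equals $I$ at $s=0$. Choose $s_0$ such that $|\mathsf J^{-1}|\le2$ for $0\le s\le s_0$, $H_\eta\le2$, and $0\le\eta\le1$. There the field $Y:=\mathsf J^{-1}\bar P_t$ satisfies $|Y|\le2|\bar P_t|$ and $|\dv_pY|=|\dv_{\hat p}(\mathsf J^{-1}\hat P_s)|\le C$.

For $f\in C_c^\infty$ we have $t\partial_t[f(\bar Q_t)]=Y\cdot\nabla_p[f(\bar Q_t)]$. Integration by parts in $p$ gives
\[
t\,\mathcal C'(t)=\int f(q)f(\bar Q_t)\big[\chi_R^2(p\cdot Y-\dv_pY)-Y\cdot\nabla_p\chi_R^2\big]d\pi .
\]
The bracket is bounded by $C(1+|p|)(1+|\bar P_t|)$. The Cauchy--Schwarz inequality and the invariance of $\pi$ yield $|t\,\mathcal C'(t)|\le C\|f\|^2$. By density, every $f\in L^2(\pi)$ satisfies
\[
|\mathcal C(t')-\mathcal C(t)|\le C\|f\|^2\log(t'/t),\qquad0<t\le t'\le s_0R^{1-m}.
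\]
On the other hand, $|\mathcal C(t+2j\tau)-\mathcal C(t)|\le j\|V_{2\tau}f-f\|\|f\|$ for every $t$. Comparing the times $0,t$ with $2j\tau,2j\tau+t$, we find for $0\le t\le\tau$ that
\[
\tfrac12\|\chi_R(V_tf-f)\|^2=\mathcal C(0)-\mathcal C(t)\le Cj^{-1}\|f\|^2+2j\|V_{2\tau}f-f\|\|f\|.
\]
The Young inequality and $\|1-\chi_R\|\le C\varepsilon_R$ give the assertion.
\end{proof}

\begin{proof}[Proof of \eqref{up1}]
On functions of mean zero, define the bounded operator $\mathcal Ag:=p\cdot\nabla L^{-1}\Pi g$. By \eqref{Xi}, $X\mathcal A$ is bounded. So is $\mathcal AX$: if $g\in C_c^\infty$ and $Lu=\Pi Xg$, then
\[
\|\nabla u\|^2=-\la u,Xg\ra=\la p\cdot\nabla u,g\ra\le\|\nabla u\|\|g\|.
\]
Hence $\mathcal B:=\mathcal AX-X\mathcal A$ extends to a bounded operator. From $\Pi\mathcal A=0$ and \eqref{Xi}, we get $\la f,\mathcal Bf\ra=-\|f\|^2$.

Let $g$ have mean zero and $|g|\le2$. The iterates $g_n:=\cP^ng$ have the same two properties. Put
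\[
f_n:=\Pi g_n,\qquad I_n:=\la g_n,\mathcal Ag_n\ra,\qquad\delta_n:=\|g_n^\perp\|+\|g_{n+1}^\perp\|.
\]
Then $|I_n|\le C\|g_n^\perp\|\|g_n\|$. Since $\mathcal AS=\mathcal A$ and $S\mathcal A=\rho\mathcal A$,
\[
I_{n+1}=\rho I_n+\int_0^\tau\la V_tSg_n,\mathcal BV_tSg_n\ra\,dt .
\]
We have $\|V_tSg_n-f_n\|\le\|g_n^\perp\|+\|V_tf_n-f_n\|$. Also $g_{n+1}=V_\tau f_n+V_\tau Sg_n^\perp$, so \eqref{rev} gives $\|V_{2\tau}f_n-f_n\|\le2\delta_n$. For $j,R$ as in Lemma \ref{short}, we obtain
\[
I_{n+1}-I_n\le\tau\Big[-\|f_n\|^2+C\|g_n\|\big(j^{-\frac12}\|g_n\|+j^{\frac32}\delta_n+\varepsilon_R\big)\Big].
\]
Fix $j$ with $Cj^{-1/2}\le\frac14$, and define $R$ by $(2j+1)\tau=s_0R^{1-m}$, so that $R^{2m}\asymp E_\tau$. We may assume $R\ge1$, since otherwise $E_\tau\le C$ and \eqref{up1} is trivial. Using $\|f_n\|^2\ge\|g_n\|^2-\delta_n^2$, the Young inequality, and \eqref{diss}, we arrive at
\[
\tfrac\tau2\|g_n\|^2\le I_n-I_{n+1}+C(\|g_n\|^2-\|g_{n+2}\|^2)+C\tau\varepsilon_R^2 .
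\]
Summation over $n<N$ and the monotonicity of $\|g_n\|$ give $\|g_N\|^2\le Ct_N^{-1}\|g\|^2+C\varepsilon_R^2$. Take the least $N$ with $Ct_N^{-1}\le\frac12$ and iterate. This yields $\|g_n\|^2\le Ce^{-ct_n}+C\varepsilon_R^2$, which is \eqref{up1}.
\end{proof}

\subsection{Stretched exponential decay at all energies}
We start with the scaling field.

\begin{lemma}\label{field}
Let {\rm(A)} hold. There is a smooth vector field $D$ with $[D,X]=X$ and
\[
|Dq|\le C(1+H)^{\frac1{2m}},\qquad|Dp|\le C(1+H)^{\frac12},\qquad|DH|\le CH,\qquad|\dv D|\le C .
\]
It is defined on $\R^{2d}$ if $U$ is homogeneous, and otherwise on a neighborhood of $\{H\ge R_0^{2m}\}$ for some $R_0\ge1$.
\end{lemma}

For homogeneous $U$, one checks directly that $D=\frac1{m-1}(q\cdot\nabla_q+mp\cdot\nabla_p)$ has these properties. The remaining case is treated in Appendix \ref{app}, together with the next lemma, which handles the low energies in that case.

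\begin{lemma}\label{local}
Let $d=1$, let $B$ be a compact interval, and let $f_B$ be the Lebesgue mean of $f$ over $B$. Then $\|\mathbf 1_B(f-f_B)\|\le C(B)\|V_tf-f\|$ for all bounded $f$ and $t\in[2,4]$.
\end{lemma}

The key estimate is the following. Its constant does not depend on the length of the flight.

\begin{proposition}\label{key}
Let {\rm(A)} hold. For $R\ge1$, $t\ge R$, $t'\in[2,4]$, and bounded $f$ of mean zero,
\[
\|f\|\le C\big(\|V_tf-f\|+\|V_{t'}f-f\|+\varepsilon_R\|f\|_\infty\big).
\]
\end{proposition}

\begin{proof}
If $U$ is homogeneous, put $\omega:=\chi_R$ and $\tilde f:=f$. Otherwise, put $\omega:=\chi_R(1-\chi_{R_0})$ and $\tilde f:=f-f_B$, where $B\supset\{U\le2R_0^{2m}\}$ is a fixed compact interval. In both cases $\|\tilde f\|\le C\|f\|$ and, by Lemma \ref{local} in the second case,
\begin{equation}\label{outside}
\|(1-\omega)\tilde f\|\le C\big(\|V_{t'}f-f\|+\varepsilon_R\|f\|_\infty\big).
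\end{equation}
By Lemma \ref{ell}, there is $u\in C_c^\infty(\R^d)$ with $\|Lu-f\|\le\frac12\|f\|$. Set
\[
\Xi_0:=X(p\cdot\nabla u),\qquad w:=\omega\,p\cdot\nabla u,\qquad\Xi:=Xw=\omega\,\Xi_0 .
\]
Then $\|\Xi\|\le\|\Xi_0\|\le C\|f\|$ by \eqref{Xi}. All the functions $V_sw$ are smooth, with compact support in the domain of $D$.

\textit{Step 1. Decay of the correlations of $\Xi$.}
The relation $[D,X]=X$ gives $\frac d{ds}V_{-s}DV_s=X$, that is, $DV_s=V_s(D+sX)$. It also gives $XD=(D-1)X$. Since $X$ is antisymmetric,
\begin{align}
s\la V_s\Xi,\Xi\ra&=\la DV_sw,Xw\ra-\la V_sDw,\Xi\ra\notag\\
&=-\la V_s\Xi,(D^*-1)w\ra-\la V_sDw,\Xi\ra,\label{comm}
\end{align}
where $D^*=-D+DH-\dv D$ is the formal adjoint in $L^2(\pi)$. No derivative of the flow appears in the last line.

On the support of $\omega$ we have $|q|+|Dq|\le CR$, and hence $1+H\le C(|p|^2+R(1+|q|)^{2m-1})$. Moreover $|D\omega|\le C$, because $|DH|\le CH$. Lemma \ref{field} thus implies
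\[
|Dw|+|(D^*-1)w|\le CR(1+|p|)^3\big(|\nabla^2u|+(1+|q|)^{2m-1}|\nabla u|\big).
\]
Under $\pi$ the variables $p$ and $q$ are independent. So \eqref{comm} and Lemma \ref{ell} yield
\begin{equation}\label{decay}
|\la V_s\Xi,\Xi\ra|\le\frac{CR}{|s|}\|f\|^2,\qquad s\ne0 .
\end{equation}

\textit{Step 2. Averaging along the flow.}
Let $\mathcal M:=\frac1J\sum_{j=0}^{J-1}V_{jt}$ with $J\in\mathbb N_+$. Since $t\ge R$, \eqref{decay} gives
\[
\|\mathcal M\Xi\|^2\le\frac2J\sum_{j=0}^{J-1}|\la V_{jt}\Xi,\Xi\ra|\le C\,\frac{1+\log J}J\,\|f\|^2 .
\]
Furthermore, $\|(1-\mathcal M^*)\tilde f\|\le J\|V_tf-f\|$. As $\Pi\Xi_0=Lu$ has mean zero,
\[
\tfrac12\|f\|^2\le\la Lu,f\ra=\la\Xi_0,\tilde f\ra
=\la\mathcal M\Xi,\tilde f\ra+\la\Xi,(1-\mathcal M^*)\tilde f\ra+\la\Xi_0,(1-\omega)\tilde f\ra .
\]
Fix $J$, depending only on $U$, so that the first term on the right is at most $\frac14\|f\|^2$. The second term is at most $CJ\|f\|\|V_tf-f\|$, and the third is controlled by \eqref{outside}. This proves the proposition.
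\end{proof}

\begin{proof}[Proof of \eqref{up2}]
Let $g$ have mean zero and $|g|\le2$, and put $g_n:=\cP^ng$ and $f:=\Pi g$. For $R\ge1$, let $N:=\lceil R/\tau\rceil$ and $\mathcal E:=\|g\|^2-\|g_{N+1}\|^2$. By \eqref{diss} and $N\ge1/\tau$, for $0\le j\le N$,
\[
\|g_j^\perp\|^2\le CN\mathcal E,\qquad\|g_j-V_{j\tau}g\|\le\sum_{i<j}\|(1-S)g_i\|\le\sqrt{N\mathcal E}.
\]
Together with \eqref{rev}, this gives
\[
\|V_{2j\tau}f-f\|\le2\big(\|g^\perp\|+\|g_j^\perp\|+\|g_j-V_{j\tau}g\|\big)\le C\sqrt{N\mathcal E}.
\]
Apply Proposition \ref{key} with $t=2N\tau$ and $t'=2\tau\lceil1/\tau\rceil$. We obtain $\|g\|^2\le CN\mathcal E+C\varepsilon_R^2$ with $C\ge1$, that is,
\[
\|g_{N+1}\|^2\le\Big(1-\frac1{CN}\Big)\|g\|^2+\frac{\varepsilon_R^2}N .
\]
Iteration and $N\le2R/\tau$ lead to
\[
\|g_n\|^2\le C\exp(-cn\tau^2R^{-2})+C\exp(-R^{2m}/2).
\]
The choice $R^{2m+2}=\max\{1,n\tau^2\}$ gives \eqref{up2}.
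\end{proof}

\section{Lower bounds and optimality of the rates}\label{s4}

In this section, we construct almost invariant functions at the resonant energies, and show that the chain remains on their supports for a long time. Theorem \ref{lower} follows from the next two statements.

\begin{lemma}\label{stay}
Let $f:\R^d\to[0,1]$ be measurable with $\mathcal Z:=\la f,V_\tau f\ra>0$. If $Z_0$ has law $\pi$, then
\[
\mathbb P\big(f(Q_j)>0\text{ for }0\le j\le n\big)\ge\mathcal Z\exp\Big(-2n\,\frac{1+\rho^2}{1-\rho^2}\,\frac{\|V_\tau f-f\|^2}{\mathcal Z}\Big).
\]
\end{lemma}

\begin{proposition}\label{trap}
Let {\rm(B)} hold. There is a constant $C_1$ with the following property. For $\tau\in(0,1]$ and $E_*\ge C_1E_\tau$, there exist $E\in[E_*,C_1E_*]$ and a measurable $f:\R^d\to[0,1]$, vanishing outside $\{U\ge E-1\}$, such that
\[
\|f\|^2\ge e^{-9E/8},\qquad\|V_\tau f-f\|\le C\tau E^{-\frac1{2m}}\|f\|.
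\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $f$ from Proposition \ref{trap} and put $A:=\{(p,q):f(q)>0\}$. For large $E$, we have $\pi(A)\le e^{-7E/8}$ and $\mathcal Z=\|f\|^2-\frac12\|V_\tau f-f\|^2\ge\frac12\|f\|^2$. By Lemma \ref{stay} and $1-\rho^2\ge c\tau$, the stationary chain satisfies
\begin{equation}\label{survive}
\mathbb P(Z_0,\dots,Z_n\in A)\ge\tfrac12\exp\big(-\tfrac98E-Ct_nE^{-\frac1m}\big).
\end{equation}
Choose $E_*=C_2(E_\tau+t_n^{m/(m+1)})$ with $C_2$ large, so that $Ct_nE^{-1/m}\le E/8$. Then
\[
\Delta_\tau(n)\ge\la\mathbf 1_A,\cP^n\mathbf 1_A-\pi(A)\ra\ge\tfrac12e^{-5E/4}-e^{-7E/4}\ge e^{-2E}.
\]
Since $E\le C_1E_*$, this is \eqref{low}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Let $t_n\ge1$. If $E_\tau\ge t_n^{2m/(3m+1)}$, use \eqref{up1}. Otherwise $\tau>t_n^{-(m-1)/(3m+1)}$, and \eqref{up2} gives the same bound. Hence $\sum_n\Delta_\tau(n)\le C/\tau$. In stationarity, the covariance of $g(Z_0)$ and $g(Z_n)$ is at most $\Delta_\tau(n)$. So the mean square error is at most $2\|h\|_\infty N^{-1}\sum_n\Delta_\tau(n)$.

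(ii) The estimates follow at once from Theorems \ref{upper} and \ref{lower}. Suppose that \eqref{Lyap} holds. For $K>0$, invariance and the Jensen inequality give $\pi(\mathcal V\wedge K)\le\pi((\alpha^n\mathcal V+\frac\beta{1-\alpha})\wedge K)$. Letting $n\to\infty$ and then $K\to\infty$ shows $\pi(\mathcal V)<\infty$. For large $E$, we have $\mathcal V\ge1$ and $\cP\mathcal V\le\frac{1+\alpha}2\mathcal V$ on $A$. The left side of \eqref{survive} is then at most $(\frac{1+\alpha}2)^n\pi(\mathcal V)$. This is a contradiction if $E$ is large and $n\to\infty$.
\end{proof}

\subsection{Probability of remaining near a resonance}
The chain is not reversible, so the spectral theorem is not available. We use a change of measure in the spirit of Donsker and Varadhan, together with Borell's inequality \cite{Bor}. The latter states that, for $g\ge0$ on $\R^d$,
\begin{equation}\label{borell}
\|Sg\|_{L^{r}(\gamma)}\ge\|g\|_{L^{s}(\gamma)}\qquad\text{if }r<s<1\text{ and }\rho^2\le\frac{1-s}{1-r}.
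\end{equation}
Its dual form \eqref{dual} below is an entropic Talagrand inequality; cf.\ \cite{CR}.

\begin{proof}[Proof of Lemma \ref{stay}]
Take $s=-r=\frac{1-\rho^2}{1+\rho^2}$ in \eqref{borell}; for $\rho=0$ the inequality is then an identity. Let $\Ent$ denote relative entropy with respect to $\gamma$, so that $\int\varphi\,d\mu\le\Ent(\mu)+\log\int e^\varphi d\gamma$. Using this with $\varphi=s\log g$ and with $\varphi=-s\log Sg$, we find for $0\le g\le1$ and probability measures $\mu,\mu'$ of finite entropy that
\begin{equation}\label{dual}
\int\log Sg\,d\mu'\ge\int\log g\,d\mu-\frac1s\big(\Ent(\mu)+\Ent(\mu')\big).
\end{equation}

Consider the probability measure $\nu:=\mathcal Z^{-1}f\,(V_\tau f)\,\pi$. Its image under $\Phi_\tau$ is $\nu'=\mathcal Z^{-1}(V_{-\tau}f)f\,\pi$, which is also its image under $\mathcal R$. Thus $\nu$ and $\nu'$ have the same $q$-marginal $\bar\nu$, and their conditional laws $\nu_q,\nu'_q$ given $q$ have equal entropies. Fix $q$ with $f(q)>0$ and put $F:=V_\tau f(\cdot,q)$. Then
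\[
\int F\log\frac F{\gamma(F)}\,d\gamma\le\int\Big(F\log\frac F{f(q)}-F+f(q)\Big)d\gamma\le\int\frac{(F-f(q))^2}{f(q)}\,d\gamma .
\]
Multiplying by $f(q)/\mathcal Z$ and integrating, we get $\int\Ent(\nu_q)\,\bar\nu(dq)\le\|V_\tau f-f\|^2/\mathcal Z$.

Let $g_0:=\mathbf 1_{\{f>0\}}$ and $g_{n+1}:=g_0\,\cP g_n$, so that the probability in question is $\pi(g_n)$. Note that $g_0=1$ holds $\nu$-almost surely. Applying \eqref{dual} for each $q$ gives
\[
\int\log g_{n+1}\,d\nu=\int\log Sg_n\,d\nu'\ge\int\log g_n\,d\nu-\frac{2\|V_\tau f-f\|^2}{s\mathcal Z}.
\]
Finally, $\pi(g_n)\ge\mathcal Z\int g_n\,d\nu\ge\mathcal Z\exp\int\log g_n\,d\nu$, and the lemma follows by induction.
\end{proof}

\subsection{An almost conserved quantity}\label{s42}
In this subsection, $d\ge2$, $U$ satisfies (B), and $\max_{|e|=1}U(e)=\frac1{2m}$. Let $x$ solve $\ddot x=-x^{2m-1}$ with $x(0)=1$ and $\dot x(0)=0$, and let $T_*$ be its half period. Then $x(T_*)=-1$ and $\dot x(T_*)=0$. Let $\phi_\kappa,\psi_\kappa$ be the solutions of the Hill equation
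\[
\ddot\zeta+\kappa x^{2m-2}\zeta=0
\]
with initial data $(\zeta,\dot\zeta)=(1,0)$ and $(0,1)$, respectively. They are entire in $\kappa$, with $\phi_1=x$ and $\psi_{2m-1}=-\dot x$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{hill}
The monodromy matrix has the form
\[
\mathsf N(\kappa):=\begin{pmatrix}\phi_\kappa&\psi_\kappa\\ \dot\phi_\kappa&\dot\psi_\kappa\end{pmatrix}(T_*)=\begin{pmatrix}\mathsf c&\mathsf b\\-\mathsf a&\mathsf c\end{pmatrix},\qquad\mathsf c^2+\mathsf a\mathsf b=1 .
\]
The function $\mu(\kappa):=\mathsf a/((1-\kappa)\mathsf b)$ is analytic and positive on an open interval containing $(0,1]$, on which $\mathsf b>0$.
\end{lemma}

On the unit sphere, put $G:=\frac1{2m}-U\ge0$. For homogeneous $U$, the map $\Psi:=-\Phi_{T_*}$ preserves $H$ and fixes $(0,e)$ whenever $G(e)=0$. The zeros of $G$ may be degenerate and need not be isolated.

\begin{lemma}\label{inv}
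There are $\delta_0>0$ and a smooth function $\mathcal W$ on $\{G<\delta_0\}$ with $cG\le\mathcal W\le CG$, such that $\mathcal K(p,q):=\frac12|p|^2+\mathcal W(q/|q|)$ has the following property. If $\delta$ is sufficiently small and
\[
|p|^2+G(q/|q|)+\big|H(p,q)-\tfrac1{2m}\big|\le\delta^2,
\]
then $\mathcal K$ is defined at $\Psi(p,q)$, and $|\mathcal K(\Psi(p,q))-\mathcal K(p,q)|\le C\delta^3$.
\end{lemma}

\begin{proof}
Let $\Gamma(e)$ be the spherical gradient of $G$. Since $G$ is smooth and nonnegative, $|\Gamma|^2\le CG$. Let $\mathsf K(e)$ be the compression of $\nabla^2U(e)$ to $e^\perp$, with eigenvalues $\kappa_j$. Subscripts $j$ refer to coordinates in a corresponding orthonormal eigenbasis. The Euler identity gives
\begin{equation}\label{euler}
\nabla U(e)=(1-2mG)e-\Gamma,\qquad\nabla^2U(e)e=(2m-1)\nabla U(e).
\end{equation}
The spherical Hessian of $G$ is therefore $(1-2mG)I-\mathsf K$, and for $v\in e^\perp$,
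\begin{equation}\label{taylor}
G(\exp_ev)=G(e)+\sum_j\ell_j+O\big(G(e)|v|^2+|v|^3\big),\qquad\ell_j:=\Gamma_jv_j+\tfrac12(1-\kappa_j)v_j^2 .
\end{equation}

\textit{Step 1. Construction of $\mathcal W$.}
At the zeros of $G$, the $\kappa_j$ lie in a compact subset of $(0,1]$, by (B) and maximality. Choose a compact interval $\mathcal I$ that contains this set and the point $1$ in its interior, and lies in the interval of Lemma \ref{hill}. Then $\mu\ge2\mu_0$ on $\mathcal I$ for some $\mu_0>0$. The function
\[
\Theta(\kappa):=\frac{\mu(\kappa)-\mu(1)}{1-\kappa}
\]
is analytic on $\mathcal I$. Fix $\lambda>0$ with $\lambda\sup_{\mathcal I}|\Theta|\le\mu_0$. If $\delta_0$ is small, then $\kappa_j\in\mathcal I$ and $\kappa_j\le1+\lambda/2$ on $\{G<\delta_0\}$. On this set, define the smooth function
\[
\mathcal W:=\mu(1)G+\tfrac12\Gamma\cdot\Theta(\mathsf K)\Gamma .
\]
Clearly $\mathcal W\le CG$. Taking $v_j=-\Gamma_j/(1-\kappa_j+\lambda)$ in \eqref{taylor} and using $G\ge0$, we find
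\[
\frac12\sum_j\frac{\Gamma_j^2}{1-\kappa_j+\lambda}\le G+CG^{\frac32}.
\]
Moreover, $-\Theta(\kappa)(1-\kappa+\lambda)=\mu(1)-\mu(\kappa)-\lambda\Theta(\kappa)\le\mu(1)-\mu_0$ on $\mathcal I$. Hence $\mathcal W\ge\mu_0G-CG^{3/2}$, and $\mathcal W\ge cG$ after decreasing $\delta_0$.

\textit{Step 2. Expansion of $\Psi$.}
Let $e:=q/|q|$. The hypothesis gives $|q|=1+O(\delta^2)$ and $|\Gamma(e)|\le C\delta$. Write $\bar Q_s=x(s)e+\zeta(s)$. By \eqref{euler} and the Gr\"onwall inequality, $\zeta=O(\delta)$ on $[0,T_*]$, and
\[
\ddot\zeta+x^{2m-2}\nabla^2U(e)\zeta=x^{2m-1}\Gamma+O(\delta^2),\qquad\zeta(0)=O(\delta^2),\quad\dot\zeta(0)=p .
\]
Again by \eqref{euler}, $\nabla^2U(e)$ differs by $O(\delta)$ from the block diagonal matrix $(2m-1)\oplus\mathsf K$. Up to errors $O(\delta^2)$ in $C^1([0,T_*])$, we thus have
\[
\zeta\cdot e=-(p\cdot e)\dot x,\qquad\zeta_j=p_j\psi_{\kappa_j}+\Gamma_j\frac{\phi_{\kappa_j}-x}{1-\kappa_j},
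\]
where the quotient is entire in $\kappa_j$. With $\mathsf a,\mathsf b,\mathsf c$ evaluated at $\kappa_j$, define
\[
v_j:=-\mathsf bp_j-\frac{1+\mathsf c}{1-\kappa_j}\Gamma_j,\qquad
p'_j:=-\mathsf cp_j+\frac{\mathsf a}{1-\kappa_j}\Gamma_j,\qquad
\Gamma'_j:=\Gamma_j+(1-\kappa_j)v_j .
\]
All these numbers are $O(\delta)$. Up to errors $O(\delta^2)$, the point $\Psi(p,q)$ has momentum $(p\cdot e)e+p'$, its position has direction $\exp_ev$, and the value of $\Gamma$ in that direction is $\Gamma'$. By \eqref{taylor}, the value of $G$ changes by $\sum_j\ell_j+O(\delta^3)$, so it remains $O(\delta^2)$. The matrix $\Theta(\mathsf K)$, extended by zero on $e$, changes by $O(\delta)$. Consequently,
\begin{equation}\label{dK}
\mathcal K\circ\Psi-\mathcal K=\sum_j\Big[\tfrac12(p_j'^2-p_j^2)+\mu(1)\ell_j+\tfrac12\Theta(\kappa_j)(\Gamma_j'^2-\Gamma_j^2)\Big]+O(\delta^3).
\end{equation}

\textit{Step 3. Cancellation.}
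By definition, $\Gamma_j'^2-\Gamma_j^2=2(1-\kappa_j)\ell_j$. If $\kappa_j\ne1$, then
\[
\binom{\Gamma'_j/(1-\kappa_j)}{p'_j}=-\mathsf N(\kappa_j)\binom{\Gamma_j/(1-\kappa_j)}{p_j}.
\]
Since $\mathsf N$ preserves the quadratic form $(y_1,y_2)\mapsto\mathsf ay_1^2+\mathsf by_2^2$, we obtain $\frac12(p_j'^2-p_j^2)=-\mu(\kappa_j)\ell_j$. This identity extends to $\kappa_j=1$ by continuity. Each bracket in \eqref{dK} therefore equals
\[
\big[-\mu(\kappa_j)+\mu(1)+(1-\kappa_j)\Theta(\kappa_j)\big]\ell_j=0 .\qedhere
\]
\end{proof}

\subsection{Almost invariant functions}
\begin{proof}[Proof of Proposition \ref{trap}]
We take $C_1$ large, so that $E$ is large. We shall construct $f$, a number $R\asymp E^{1/(2m)}$, and a function $M\ge1$ on $A:=\{(p,q):f(q)>0\}$, such that
\begin{gather}
|V_\tau f-f|\le C\tau M^3/R\quad\text{on }A\cap\{M^3\le R/\tau\},\label{t1}\\
\int_AM^6d\pi\le C\|f\|^2,\qquad\|f\|^2\ge e^{-9E/8}.\label{t2}
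\end{gather}
This suffices. Indeed, \eqref{t1} extends to all of $A$ because $0\le f\le1$. The involution $\mathcal R\circ\Phi_\tau$ preserves $\pi$ and exchanges $q$ and $\bar Q_\tau$. Hence
\[
\|V_\tau f-f\|^2\le2\int_A|V_\tau f-f|^2d\pi\le C\tau^2R^{-2}\|f\|^2 .
\]

\textit{Case 1: $d=1$.}
For large $E$, the level set $\{H=E\}$ is a periodic orbit. By \eqref{period}, its period satisfies $T(E)\asymp E^{-(m-1)/(2m)}$ and $|T'(E)|\le CT(E)/E$. So there is $E\in[E_*,C_1E_*]$ with $\tau=kT(E)$ for some $k\in\mathbb N_+$. Put
\[
R:=E^{\frac1{2m}},\qquad f:=(1-|U-E|)_+,\qquad M:=1+|p| .
\]
The set $\{f>0\}$ consists of two intervals on which $|U'|\asymp R^{2m-1}$. Thus $\int_AM^6d\pi$ and $\|f\|^2$ are both comparable to $R^{1-2m}e^{-E}$, which proves \eqref{t2}.

Let $(p,q)\in A$ with $M^3\le R/\tau$, and let $h:=H(p,q)$. Since $1/\tau\le R^{m-1}$, we have $|h-E|\le M^2\le E^{1/3}$. By periodicity, $\Phi_\tau(p,q)=\Phi_s(p,q)$, where
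\[
s:=k(T(E)-T(h)),\qquad|s|\le C\tau M^2/E .
\]
Along the orbit $|U'|\le CR^{2m-1}$. Between times $0$ and $s$, the momentum is therefore bounded by $|p|+C\tau M^2/R\le CM$, and $U$ changes by at most $C|s|R^{2m-1}M\le C\tau M^3/R$. This proves \eqref{t1}.

\textit{Case 2: $d\ge2$.}
Multiplying $q$ and $t$ by a common constant, we reach the normalization of Section \ref{s42}. This only changes $\tau$ by a fixed factor. Choose $R$ and an even $k\ge2$ such that
\[
\tau R^{m-1}=kT_*,\qquad E:=\frac{R^{2m}}{2m}\in[E_*,C_1E_*].
\]
This is possible because $k=2$ gives $E\asymp E_\tau$, and consecutive values of $E$ have ratio at most $16$. Write $\Lambda:=R^{2m}$ and $e:=q/|q|$. Set $f:=0$ unless $q\ne0$ and $G(e)<\delta_0$, in which case
\[
y:=U(q)-E-\Lambda\mathcal W(e),\qquad f:=(1-|y|)_+,\qquad M^2:=1+|p|^2+\Lambda G(e).
\]
As $\mathcal W\ge0$, $f$ vanishes outside $\{U\ge E-1\}$. Since $U$ and $k$ are even, $\Phi_\tau$ becomes $\Psi^k$ in the variables $\hat z=(\hat p,\hat q)$ of \eqref{scale}. Moreover,
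\begin{equation}\label{y}
y=\Lambda\big(H(\hat z)-\tfrac1{2m}-\mathcal K(\hat z)\big).
\end{equation}

Let $(p,q)\in A$ with $M^3\le R/\tau$, and put $\delta:=MR^{-m}$. Then $\mathcal K(\hat z)+|H(\hat z)-\frac1{2m}|\le C\delta^2$, and
\[
\delta\le k\delta=\frac{\tau M}{T_*R}\le C(\tau/R)^{\frac23},
\]
which is small. As long as $\mathcal K(\Psi^j\hat z)\le\mathcal K(\hat z)+\delta^2$, Lemma \ref{inv} applies at $\Psi^j\hat z$ with $C\delta$ in place of $\delta$, because $H$ is conserved and $G\le C\mathcal W$. Induction gives
\[
|\mathcal K(\Psi^j\hat z)-\mathcal K(\hat z)|\le Cj\delta^3\le\delta^2,\qquad0\le j\le k .
\]
In particular, the final direction lies in $\{G<\delta_0\}$. By \eqref{y}, the value of $y$ changes by at most $C\Lambda k\delta^3\le C\tau M^3/R$. This proves \eqref{t1}.

In the coordinates $u=U(q)$ and $e$, we have $dq=\frac1{2m}u^{\frac d{2m}-1}U(e)^{-\frac d{2m}}du\,de$, and $u\asymp E$ on $A$. Since $\mathcal W\asymp G$,
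\begin{align*}
\int_AM^6d\pi&\le CE^{\frac d{2m}-1}e^{-E}\int\exp(-c\Lambda G)\,de,\\
\|f\|^2&\ge cE^{\frac d{2m}-1}e^{-E}\int_{\{G<\delta_0\}}\exp(-C\Lambda G)\,de .
\end{align*}
We now use a standard consequence of resolution of singularities \cite[Chapter 7]{AGV}, \cite[Chapter 4]{Wat}. If $G\ge0$ is real analytic on the sphere and has a zero, then there are $\alpha_0\ge0$ and an integer $l\ge0$ such that
\[
\int\exp(-\Lambda G)\,de\asymp\Lambda^{-\alpha_0}(\log\Lambda)^l\qquad\text{as }\Lambda\to\infty .
\]
The contribution of $\{G\ge\delta_0\}$ is exponentially small. Hence the two integrals over the sphere are comparable and decay at most polynomially in $E$. This proves \eqref{t2}.
\end{proof}

\appendix
\section{Some proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{ell}]
The Euler identity for the leading part gives $|\nabla U|\ge c|q|^{2m-1}-C$, while $|\nabla^2U|\le C(1+|q|)^{2m-2}$. For $v\in C_c^\infty(\R^d)$, integration by parts yields
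\[
\int v^2|\nabla U|^2d\pi=\int(v^2\Delta U+2v\nabla v\cdot\nabla U)\,d\pi .
\]
By the Young inequality,
\begin{equation}\label{weight}
\|(1+|q|)^{2m-1}v\|\le C(\|\nabla v\|+\|v\|).
\end{equation}
With the Rellich theorem, this shows that $L$ has compact resolvent. Its kernel consists of the constants, so $L$ is boundedly invertible on functions of mean zero, and $\|\nabla u\|\le C\|Lu\|$. For $u\in C_c^\infty$, the Bochner identity and \eqref{weight} with $v=\partial_iu$ give
\[
\|\nabla^2u\|^2=\|Lu\|^2-\la\nabla u,\nabla^2U\nabla u\ra\le\|Lu\|^2+C\|\nabla u\|(\|\nabla^2u\|+\|\nabla u\|).
\]
Thus $\|\nabla^2u\|\le C\|Lu\|$. Another use of \eqref{weight} and a density argument complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{field} for $d=1$]
For large $E$, put $\eta:=E^{-1/(2m)}$. The scaling \eqref{scale} maps $\{H=E\}$ to $\{H_\eta=1\}$. For $\eta$ near $0$, this is a single regular periodic orbit that depends smoothly on $\eta$. Let $T(E)$ be the period of $\{H=E\}$. Let $\vartheta\in\R/\mathbb Z$ be the time elapsed since the right turning point, divided by $T(E)$. Then
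\begin{equation}\label{period}
T(E)=\eta^{m-1}\hat T(\eta),\qquad q=\eta^{-1}\hat q(\eta,\vartheta),\qquad p=\eta^{-m}\hat p(\eta,\vartheta),
\end{equation}
where $\hat T>0$, $\hat q$, and $\hat p$ are smooth up to $\eta=0$. In the coordinates $(E,\vartheta)$, we have $X=T^{-1}\partial_\vartheta$ and $dp\,dq=T\,dE\,d\vartheta$.

Since $E\partial_E=-\frac\eta{2m}\partial_\eta$, we can write $-T/T'=\lambda(\eta)E$ for large $E$, with $\lambda$ smooth and $\lambda(0)=\frac{2m}{m-1}$. Define $D:=\lambda(\eta)E\partial_E$. Then
\[
[D,X]=-\frac T{T'}\Big(\frac1T\Big)'\partial_\vartheta=X .
\]
The bounds on $Dq$, $Dp$, $DH=\lambda E$, and $\dv D=T^{-1}\partial_E(\lambda ET)$ follow from \eqref{period}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Fix $q$ and $t>0$. For large $p>0$, the angle of $\Phi_t(p,q)$ is $\vartheta(p,q)+t/T(H(p,q))$, where $\vartheta(p,q)\in(0,1)$. This angle is continuous in $p$ and tends to infinity with $p$. So $\Phi_t(p,q)$ is a right turning point for arbitrarily large $p$, and likewise a left turning point. Hence $p\mapsto\bar Q_t(p,q)$ maps $\R$ onto $\R$.

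Let $(t,q_1,q_2)\in[2,4]\times B\times B$. By the Sard theorem, the maps $\bar Q_t(\cdot,q_1)$ and $\bar Q_t(\cdot,q_2)$ have a common regular value $q'$, which both attain. Apply the inverse function theorem to $(s,p,q)\mapsto(s,\bar Q_s(p,q),q)$. It provides open intervals $B_1\ni q_1$, $B_2\ni q_2$, and $B'\ni q'$ such that, for all $s$ near $t$,
\[
\int_{B_i}\int_{B'}(f(r)-f(r'))^2dr'dr\le C'\|V_sf-f\|^2,\qquad i=1,2,
\]
with $C'$ independent of $f$ and $s$. The triangle inequality gives a bound of the same form for the integral over $B_1\times B_2$. By compactness of $[2,4]\times B\times B$, such a bound holds for the integral over $B\times B$, uniformly in $s\in[2,4]$. That integral equals $2|B|\int_B(f-f_B)^2dq$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hill}]
Let $s_*:=T_*/2$ be the first zero of $x$, and omit the subscript $\kappa$. The coefficient $x^{2m-2}$ is symmetric about $s_*$. Hence, with all entries evaluated at $s_*$,
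\[
\mathsf N=\begin{pmatrix}\dot\psi&\psi\\ \dot\phi&\phi\end{pmatrix}\begin{pmatrix}\phi&\psi\\ \dot\phi&\dot\psi\end{pmatrix}.
\]
This has the stated form and determinant one, with $\mathsf a=-2\phi\dot\phi(s_*)$ and $\mathsf b=2\psi\dot\psi(s_*)$.

Let $0<\kappa\le1$ and $z:=-\dot x$. Then $z>0$ on $(0,s_*]$, $\dot z(s_*)=0$, and
\[
\frac d{ds}(\dot\phi x-\phi\dot x)=(1-\kappa)x^{2m-1}\phi,\qquad
\frac d{ds}(\dot\psi z-\psi\dot z)=(2m-1-\kappa)x^{2m-2}\psi z .
\]
Both Wronskians vanish at $s=0$. So $\phi/x$ and $\psi/z$ start from $1$ and are nondecreasing as long as they are positive. It follows that $\phi\ge x$ and $\psi\ge z$ on $[0,s_*]$. The second identity now gives $\dot\psi(s_*)>0$, whence $\mathsf b>0$. The Hill equation gives $\dot\phi(s_*)<0$, and the first identity gives
\[
\frac{\mathsf a}{1-\kappa}=-\frac{2\dot\phi(s_*)}{z(s_*)}\int_0^{s_*}x^{2m-1}\phi\,ds>0 .
\]
The right side is entire in $\kappa$ and is positive also at $\kappa=1$. This proves the lemma.
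\end{proof}

\end{document}
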